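# Temporal Decomposition of Coherent Risk Functionals: A Counterexample, a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decomposition theorem of Pflug and Pichler asserts that every version independent, coherent risk functional can be recovered from conditional risk functionals indexed by a change of measure. We show that the theorem is false as stated. It fails on four equally likely scenarios for a mixture of two Average Values-at-Risk.

We correct the statement by letting the conditional risk functional carry a random spectral density. The corrected theorem, including its nested form, holds for the entire original class of risk functionals on bounded random variables and for arbitrary sigma algebras. Its proof is a single application of a rearrangement inequality to the conditional quantile function.

We also determine the scope of the uncorrected formulas. On an atomless probability space they hold for all sigma algebras (the nested one with its necessary normalization) if and only if the risk functional is a convex combination of the expectation and one Average Value-at-Risk, possibly the essential supremum.

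**Keywords:** Risk Measures, Time Consistency, Conditional Quantiles, Convex Order
**Classification:** 90C15, 60E15, 91G70

## 1 Introduction

A decision maker who assesses a loss by a coherent risk functional (Artzner et al. [2]) has to reassess it when partial information arrives. Applying the same functional to the conditional distribution may reverse earlier preferences. Which conditional functional should be used instead?

Pflug and Pichler [11, Theorem 21] answer this question by a decomposition theorem. They attach a conditional risk functional to every feasible change of measure $Z$ that is known at the intermediate time. They then assert that the initial risk is the supremum of the $Z$-weighted expectations of the conditional risks.

This paper looks for a simple proof of that theorem. In its literal form the theorem has no proof, because it is false (Example 2). We establish the following two results in its place.

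- The decomposition and its nested form hold for *every* version independent, coherent risk functional on $L^\infty$, once the change of measure is accompanied by a random spectral density (Theorem 5).
- On an atomless space, the *unchanged* decomposition holds for all sigma algebras exactly for the functionals $\lambda\,\mathbb E+(1-\lambda)\,\mathsf{AV@R}_\alpha$, and for these its proof takes a few lines. For the other functionals, no redefinition indexed by $Z$ alone can help if it is to retain the elementary properties listed in [11, Theorem 19] (Theorem 8).

The proof of the first result rests on one observation. The conditional quantile function of a loss $Y$, regarded as a random variable in the scenario and the level jointly, has the same law as $Y$. The decomposition is the ordinary dual representation of the risk of this copy of $Y$.

### Relation to Other Work and Outline

The argument in [11] treats the Average Value-at-Risk first, and this part (their Lemma 22) is correct. It proceeds to general functionals by Kusuoka's mixing measures, a comonotone coupling, Bochner integrals of dual variables and an interchange of integrals with essential suprema. None of these steps is needed here. The form of our correction is suggested by the explicit formula [11, Eq. (17)] and by the example in the appendix of that paper, whose numbers we recover.

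Hau et al. [5] give a simple proof for the Average Value-at-Risk on finite spaces. They also refute a different decomposition, proposed for the Entropic Value-at-Risk, and repair it with a second parameter at each node. This is the closest precedent we know for enlarging the index. Moghimi and Ku [9] start from the theorem of Pflug and Pichler and compute the updated levels of a spectral risk functional from conditional distribution functions. Our maximizer (13) expresses that update in terms of spectral densities. State dependent spectral densities also appear in Pesenti et al. [10].

Stability under pasting is a classical condition for time consistency (cf. Artzner et al. [3]). Pichler and Shapiro [12, Example 3.2] observe that an essential supremum over all dual variables can differ from the fiberwise conditional functional. Our counterexample shows that a discrepancy persists when the conditional expectation of the dual variable is prescribed. We know of no earlier record of this counterexample or of the characterization in Theorem 8.

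The tools are classical. Lemma 6 is the Hardy–Littlewood inequality in its convex order form (cf. [4, 15]), with a maximizer obtained by averaging over the distributional transform (cf. Rüschendorf [14]). We prove it in full. Representing a conditional law by its quantile function is the standard randomization of a kernel (cf. [7]). The pointwise bound used for Theorem 8 (ii) is that of Rockafellar and Uryasev [13].

**Outline of the paper.** Section 2 fixes the notation. Section 3 contains the original statement, the counterexample and the corrected definition. The decomposition theorem is proved in Section 4. Section 5 determines the scope of the original formulas, and Section 6 addresses the ranking of losses. The Appendix works out two examples.

## 2 Spectral Risk Functionals and Feasible Dual Variables

Let $(\Omega,\mathcal F,P)$ be an atomless probability space. Losses $Y$ belong to $L^\infty$, and $\mathsf{V@R}_u(Y):=\inf\{y\colon P(Y\le y)\ge u\}$ is the quantile at level $u\in(0,1]$.

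A *spectral density* is a non-decreasing function $\sigma\colon(0,1)\to[0,\infty)$ with integral $1$. A spectral density (cf. Acerbi [1]) and a nonempty set $\mathcal S$ of spectral densities induce the risk functionals

$$\mathcal R_\sigma(Y):=\int_0^1\sigma(u)\,\mathsf{V@R}_u(Y)\,\mathrm du\qquad\text{and}\qquad\mathcal R_{\mathcal S}(Y):=\sup_{\sigma\in\mathcal S}\mathcal R_\sigma(Y).\tag{1}$$

By Kusuoka's theorem [8, 6], the functionals $\mathcal R_{\mathcal S}$ are exactly the version independent (law invariant), coherent risk functionals on $L^\infty$. As in [11, Theorem 21], we take $\mathcal R=\mathcal R_{\mathcal S}$ as given.

A random variable $V\in L^1$ is *feasible* if $\mathbb E(YV)\le\mathcal R(Y)$ for all $Y\in L^\infty$. This is the condition $\mathcal R^*(V)<\infty$ of [11]. The feasible variables form a closed, convex subset of $L^1$ which contains the constant $1$. Testing with $Y=-\mathbb 1_{\{V<0\}}$ and $Y=\pm1$ shows that they are nonnegative with expectation $1$.

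### Average Value-at-Risk

For $\alpha<1$, the functional $\mathsf{AV@R}_\alpha$ has the spectral density $\frac1{1-\alpha}\mathbb 1_{(\alpha,1)}$, and $\mathsf{AV@R}_1:=\sup_{\alpha<1}\mathsf{AV@R}_\alpha$ is the essential supremum. By the standard dual description of the Average Value-at-Risk (cf. [4, Chapter 4]), the feasible variables of

$$\mathcal R=\lambda\,\mathbb E+(1-\lambda)\,\mathsf{AV@R}_\alpha\qquad(\lambda,\alpha\in[0,1])\tag{2}$$

are precisely the variables

$$V=\lambda+(1-\lambda)V'\quad\text{with}\quad V'\ge0,\quad\mathbb E(V')=1,\quad(1-\alpha)V'\le1.\tag{3}$$

This fact is used only in Section 5.

## 3 Extended Conditional Risk Functionals

Let $\mathcal F_t\subset\mathcal F_\tau\subset\mathcal F$ be sigma algebras, and write $Z\lhd\mathcal F_t$ if $Z$ is $\mathcal F_t$-measurable. We use two standard facts [7, Theorems 6.3 and 6.4]: random vectors have regular conditional distributions, and $\mathcal F_t$-measurable quantities act as constants under the conditional distribution given $\mathcal F_t$.

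The quantile function of the conditional distribution of $Y$ is denoted by $\mathsf{V@R}_u(Y|\mathcal F_t)$. Conditional distribution functions and conditional quantile functions are jointly measurable, as they are one-sidedly continuous in their real argument.

The *usual* conditional version $\mathcal R_{\mathcal S}(Y|\mathcal F_t)$ is obtained by inserting $\mathsf{V@R}_u(Y|\mathcal F_t)$ in (1). The supremum there may be restricted to a countable $L^1$-dense subset of $\mathcal S$, so it is also the essential supremum.

### 3.1 The Original Definition and Statement

**Definition 1** ([11, Definition 16])**.** For a feasible $Z\lhd\mathcal F_t$, the *extended conditional risk functional* is

$$\mathcal R_{\mathcal S;Z}(Y|\mathcal F_t):=\operatorname{ess\,sup}\big\{\mathbb E(YZ'|\mathcal F_t)\colon Z'\ge0,\ \mathbb E(Z'|\mathcal F_t)=1,\ ZZ'\text{ feasible}\big\}.\tag{4}$$

We have made the constraint $Z'\ge0$ explicit. It is automatic on $\{Z>0\}$, and the values on $\{Z=0\}$ play no role.

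Every feasible $V$ with $\mathbb E(V|\mathcal F_t)=Z$ equals $ZZ'$, where $Z'=V/Z$ on $\{Z>0\}$ and $Z'=1$ elsewhere. Hence

$$Z\cdot\mathcal R_{\mathcal S;Z}(Y|\mathcal F_t)=\operatorname{ess\,sup}\big\{\mathbb E(YV|\mathcal F_t)\colon V\text{ feasible},\ \mathbb E(V|\mathcal F_t)=Z\big\}.\tag{5}$$

Theorem 21 of [11] asserts, for every $\mathcal R_{\mathcal S}$, the identities

$$\mathcal R_{\mathcal S}(Y)=\sup_Z\ \mathbb E\big[Z\cdot\mathcal R_{\mathcal S;Z}(Y|\mathcal F_t)\big]\tag{6}$$

and

$$\mathcal R_{\mathcal S}(Y|\mathcal F_t)=\operatorname*{ess\,sup}_{Z_\tau}\ \mathbb E\big[Z_\tau\cdot\mathcal R_{\mathcal S;Z_\tau}(Y|\mathcal F_\tau)\,\big|\,\mathcal F_t\big],\tag{7}$$

where $Z\lhd\mathcal F_t$ and $Z_\tau\lhd\mathcal F_\tau$ are feasible. We always read (7) with the normalization $\mathbb E(Z_\tau|\mathcal F_t)=1$, which is forced by the case $Y=1$. Then (6) is the special case of (7) in which the smaller sigma algebra is trivial.

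### 3.2 A Counterexample

**Example 2.** Divide $\Omega$ into four events of probability $1/4$, and write random variables that are constant on these events as vectors. Let $\mathcal F_t$ be generated by the union $A$ of the first two events. Consider

$$\mathcal R=\tfrac34\,\mathsf{AV@R}_{1/4}+\tfrac14\,\mathsf{AV@R}_{3/4}\qquad\text{and}\qquad Y=(0,1,0,1).$$

The spectral density $\sigma$ of $\mathcal R$ takes the values $0,1,1,2$ on the four quarters of $(0,1)$. Thus

$$\mathcal R(Y)=\int_{1/2}^1\sigma(u)\,\mathrm du=\tfrac34.$$

The variables

$$V_1=(0,2,1,1)\qquad\text{and}\qquad V_2=(1,1,0,2)$$

have the quantile function $\sigma$, so they are feasible (by Lemma 6 below, or by the criterion in [11, Definition 16] itself). Both have conditional expectation $1$, so both compete in (4) for $Z=1$.

Now $\mathbb E(YV_1|\mathcal F_t)=1$ on $A$ and $\mathbb E(YV_2|\mathcal F_t)=1$ on $A^c$. As $Y\le1$, it follows that $\mathcal R_{\mathcal S;1}(Y|\mathcal F_t)=1$ everywhere. Therefore

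$$\sup_Z\ \mathbb E\big[Z\cdot\mathcal R_{\mathcal S;Z}(Y|\mathcal F_t)\big]=1>\tfrac34=\mathcal R(Y).$$

So (6) is false, and with it (7).

The essential supremum uses $V_1$ on $A$ and $V_2$ on $A^c$, although the pasted variable $(0,2,0,2)$ is not feasible. In the proof in [11], a family $(Z_\alpha)$ is constructed from one fixed $Z'$. After their Eq. (16) the essential supremum is taken over all $Z'$, although this family changes with $Z'$.

### 3.3 Random Spectral Densities

In Example 2 each of the two nodes claims the largest weight of $\sigma$ for itself. The change of measure $Z$ records only the total weight that a node receives. The correction also records how this weight is distributed.

**Definition 3** (Conditional risk functional with random spectral density)**.** A *random spectral density* $\sigma_t\lhd\mathcal F_t$ is an $\mathcal F_t\otimes\mathcal B$-measurable function on $\Omega\times(0,1)$ such that every $\sigma_t(\omega,\cdot)$ is a spectral density. Here $\mathcal B$ denotes the Borel sets. We set

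$$\mathcal R_{\sigma_t}(Y|\mathcal F_t):=\int_0^1\sigma_t(u)\,\mathsf{V@R}_u(Y|\mathcal F_t)\,\mathrm du.$$

On each fiber this is a spectral risk functional. It is thus predictable, translation equivariant, positively homogeneous, monotone and convex in the conditional sense of [11, Theorem 19]. Moreover, $Z\cdot\mathcal R_{\sigma_t}(Y|\mathcal F_t)$ is linear in the product $Z\sigma_t$.

We equip $\Omega\times(0,1)$ with the measure $P\otimes\mathrm du$, and regard random variables and sigma algebras on $\Omega$ as objects on this product. In this way $Z\sigma_t$ is a random variable.

**Definition 4** (Conditional convex order)**.** For a random variable $V\ge0$ and a random spectral density $\sigma\lhd\mathcal F_t$, we write $V\preccurlyeq_t\sigma$ if, almost surely,

$$\mathbb E(V|\mathcal F_t)=1\quad\text{and}\quad\mathbb E\big((V-c)_+\big|\mathcal F_t\big)\le\int_0^1\big(\sigma(u)-c\big)_+\mathrm du\quad\text{for all }c\ge0.\tag{8}$$

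For the trivial sigma algebra we write $V\preccurlyeq\sigma$. This is the usual convex order, which [11] describes by integrated quantiles (cf. [15, Section 3.A]).

## 4 The Decomposition Theorem

**Theorem 5** (Decomposition Theorem, corrected)**.** *Let $\mathcal R_{\mathcal S}$ be a version independent, coherent risk functional and $Y\in L^\infty$.*

*(i) For every sigma algebra $\mathcal F_t\subset\mathcal F$,*

$$\mathcal R_{\mathcal S}(Y)=\sup\ \mathbb E\big[Z\cdot\mathcal R_{\sigma_t}(Y|\mathcal F_t)\big],\tag{9}$$

*where the supremum runs over all $0\le Z\lhd\mathcal F_t$ and all random spectral densities $\sigma_t\lhd\mathcal F_t$ with $Z\sigma_t\preccurlyeq\sigma$ for some $\sigma\in\mathcal S$.*

*(ii) For $\mathcal F_t\subset\mathcal F_\tau$,*

$$\mathcal R_{\mathcal S}(Y|\mathcal F_t)=\operatorname{ess\,sup}\ \mathbb E\big[Z_\tau\cdot\mathcal R_{\sigma_\tau}(Y|\mathcal F_\tau)\,\big|\,\mathcal F_t\big],\tag{10}$$

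*where the essential supremum runs over all $0\le Z_\tau\lhd\mathcal F_\tau$ and all random spectral densities $\sigma_\tau\lhd\mathcal F_\tau$ with $Z_\tau\sigma_\tau\preccurlyeq_t\sigma$ for some $\sigma\in\mathcal S$.*

*If $\mathcal S=\{\sigma\}$, both suprema are attained. In (ii) this $\sigma$ may itself be a random spectral density $\sigma\lhd\mathcal F_t$, so the decomposition can be iterated along a filtration.*

The proof needs one lemma, which is valid on any probability space.

**Lemma 6** (Rearrangement inequality)**.** *Let $X$ be bounded, with conditional distribution function $F$ given $\mathcal F_t$. Let $\sigma\lhd\mathcal F_t$ be a random spectral density, extended to $[0,1]$ by its limits, and put*

$$g(y):=\int_0^1\sigma\big((1-v)F(y-)+vF(y)\big)\,\mathrm dv\in[0,\infty].\tag{11}$$

*Then $\mathbb E(XV|\mathcal F_t)\le\mathcal R_\sigma(X|\mathcal F_t)$ for every $V\preccurlyeq_t\sigma$. The variable $V=g(X)$ satisfies $V\preccurlyeq_t\sigma$ and gives equality.*

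It is immediate from (11) that $g$ is $\mathcal F_t\otimes\mathcal B$-measurable and non-decreasing in $y$.

*Proof of Lemma 6.* Pass to the conditional distribution of $(X,V)$ given $\mathcal F_t$. By continuity in $c$, the inequalities (8) hold simultaneously outside one null set. We may therefore assume that $\mathcal F_t$ is trivial and, after adding a constant, that $X\ge0$. Let $q$ be the quantile function of $X$.

If $p:=F(y)\in(0,1)$, then (8) with $c:=\sigma(p)$ gives

$$\mathbb E\big(V\mathbb 1_{\{X>y\}}\big)\le\mathbb E(V-c)_++c(1-p)\le\int_0^1(\sigma-c)_+\,\mathrm du+c(1-p)=\int_p^1\sigma\,\mathrm du.$$

For $p\in\{0,1\}$ the outer terms are equal. Integrate over $y\ge0$. Since $F(y)<u$ is equivalent to $y<q(u)$, we obtain $\mathbb E(XV)\le\int_0^1\sigma q\,\mathrm du=\mathcal R_\sigma(X)$.

For the second assertion, note that $(X,g(X))$ has the law of $(q,g\circ q)$ under Lebesgue measure. If $F$ jumps at $y$, then $q=y$ on the interval $(F(y-),F(y))$, and $g(y)$ is the average of $\sigma$ over this interval. If $F$ is continuous at $q(u)$, then $F(q(u))=u$ and $g(q(u))=\sigma(u)$.

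Thus $g\circ q$ arises from $\sigma$, up to a null set, by averaging over disjoint intervals on which $q$ is constant. This preserves $\int\sigma\,\mathrm du$ and $\int\sigma q\,\mathrm du$. By Jensen's inequality it does not increase $\int(\sigma-c)_+\,\mathrm du$. □

### Proof of the decomposition theorem (Theorem 5)

*Proof.* It suffices to prove (10), with attainment, for a single $\sigma\lhd\mathcal F_t$. Taking the supremum over $\mathcal S$ then gives (ii), and (i) is the case in which the smaller sigma algebra is trivial.

On $\Omega\times(0,1)$ define

$$\bar Y(\omega,u):=\mathsf{V@R}_u(Y|\mathcal F_\tau)(\omega).$$

For fixed $\omega$ this is a quantile function evaluated at a uniform variable. So $\bar Y$ and $Y$ have the same conditional law given $\mathcal F_\tau$, and hence also given $\mathcal F_t$. For $Z_\tau\sigma_\tau\preccurlyeq_t\sigma$, Fubini's theorem and Lemma 6 yield

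$$\mathbb E\big[Z_\tau\cdot\mathcal R_{\sigma_\tau}(Y|\mathcal F_\tau)\,\big|\,\mathcal F_t\big]=\mathbb E\big[\bar Y\cdot Z_\tau\sigma_\tau\,\big|\,\mathcal F_t\big]\le\mathcal R_\sigma(\bar Y|\mathcal F_t)=\mathcal R_\sigma(Y|\mathcal F_t).\tag{12}$$

By the same lemma, the constraint is satisfied and equality holds if

$$Z_\tau\,\sigma_\tau(u)=g\big(\mathsf{V@R}_u(Y|\mathcal F_\tau)\big).\tag{13}$$

The right-hand side, $g(\bar Y)$, is nonnegative, integrable, $\mathcal F_\tau\otimes\mathcal B$-measurable and non-decreasing in $u$. It therefore has the required form: take $Z_\tau:=\int_0^1g(\bar Y)\,\mathrm du$, with $\sigma_\tau:=g(\bar Y)/Z_\tau$ where $0<Z_\tau<\infty$ and $\sigma_\tau:=1$ elsewhere. □

*Remark* 7. The proof does not use that $P$ is atomless. Theorem 5 thus holds for the functionals (1) on every probability space, in particular on finite trees. If $\mathcal S=\{\sigma\}$ and $Y$ has a continuous distribution function $F_Y$, the maximizer constructed for (9) is simply

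$$Z\,\sigma_t(u)=\sigma\big(F_Y(\mathsf{V@R}_u(Y|\mathcal F_t))\big).$$

## 5 The Scope of the Original Decomposition

We return to the functionals (4) and determine what remains true of (6) and (7).

**Theorem 8.** *Let $\mathcal R=\mathcal R_{\mathcal S}$ be a version independent, coherent risk functional on $L^\infty$ of an atomless probability space.*

*(i) The inequality "$\le$" holds in (6) and (7).*

*(ii) If $\mathcal R$ is of the form (2), then (6) and (7) hold for all $Y\in L^\infty$ and all $\mathcal F_t\subset\mathcal F_\tau$.*

*(iii) Let $\mathcal F_t$ be generated by one event $A$ with $P(A)=1/2$. If (6) holds for all $Y\in L^\infty$, then $\mathcal R$ is of the form (2).*

*(iv) Assertion (iii) remains true if $\mathcal R_{\mathcal S;Z}(\cdot|\mathcal F_t)$ is replaced in (6) by any maps $\rho_Z\colon L^\infty\to L^\infty(\mathcal F_t)$, indexed by the feasible $Z\lhd\mathcal F_t$, such that*

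- *$\rho_Z(Y+c)=\rho_Z(Y)+c$ for $c\lhd\mathcal F_t$,*
- *$\rho_Z(\mathbb 1_BY)=\mathbb 1_B\,\rho_Z(Y)$ for $B\in\mathcal F_t$, and*
- *$Z\mapsto Z\cdot\rho_Z(Y)$ is concave.*

The three conditions in (iv) are contained in the properties (ii), (iii) and (vi) of [11, Theorem 19].

*Proof of (i) and (ii).* It is enough to treat (7).

(i) For $\sigma\in\mathcal S$, take $V=g(Y)\preccurlyeq_t\sigma$ from Lemma 6 and put $Z_\tau:=\mathbb E(V|\mathcal F_\tau)$. Then $V\preccurlyeq\sigma$, and $Z_\tau\preccurlyeq\sigma$ by Jensen's inequality. Both variables are feasible by Lemma 6, and $\mathbb E(Z_\tau|\mathcal F_t)=1$. By (5),

$$\mathcal R_\sigma(Y|\mathcal F_t)=\mathbb E(YV|\mathcal F_t)\le\mathbb E\big[Z_\tau\cdot\mathcal R_{\mathcal S;Z_\tau}(Y|\mathcal F_\tau)\,\big|\,\mathcal F_t\big].$$

Now take the supremum over $\sigma\in\mathcal S$.

(ii) We may assume $\alpha>0$, as the expectation is covered by $\lambda=1$. Put

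$$q:=\mathsf{V@R}_\alpha(Y|\mathcal F_t)\qquad\text{and}\qquad H:=\lambda(Y-q)+\tfrac{1-\lambda}{1-\alpha}(Y-q)_+.$$

For $\alpha=1$ we have $Y\le q$ and omit the last term. By (3), every feasible $V$ satisfies $YV\le qV+H$. Hence, by (5),

$$Z_\tau\cdot\mathcal R_{\mathcal S;Z_\tau}(Y|\mathcal F_\tau)\le qZ_\tau+\mathbb E(H|\mathcal F_\tau).$$

Given $\mathcal F_t$, the right-hand side has the conditional expectation $q+\mathbb E(H|\mathcal F_t)$. This equals $\mathcal R_{\mathcal S}(Y|\mathcal F_t)$, because $\mathbb E\big((Y-q)_+|\mathcal F_t\big)=\int_\alpha^1\big(\mathsf{V@R}_u(Y|\mathcal F_t)-q\big)\,\mathrm du$. □

The remainder of this section concerns the converse and is not needed for either decomposition.

*Proof of (iii) and (iv).* We show that the feasible variables can be pasted, and that this leaves only pointwise bounds as constraints.

*Step 1: Convex order.* Let $W$ be feasible with quantile function $\sigma_W$. As $P$ is atomless, $W=\sigma_W(U)$ for a uniform variable $U$ (cf. [4, Appendix A.3]). The variable $\mathsf{V@R}_U(Y)$ has the law of $Y$, so

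$$\mathcal R_{\sigma_W}(Y)=\mathbb E\big(\mathsf{V@R}_U(Y)\,W\big)\le\mathcal R(Y).$$

By Lemma 6, every $V\preccurlyeq\sigma_W$ is feasible. In particular feasibility depends only on the law, and we may speak of feasible laws.

*Step 2: Pasting.* Let $V_1,V_2$ be feasible with $\mathbb E(V_i|\mathcal F_t)=1$. We claim that $V:=V_1\mathbb 1_A+V_2\mathbb 1_{A^c}$ is feasible. In case (iii) this follows from

$$\mathbb E(YV)\le\mathbb E\,\mathcal R_{\mathcal S;1}(Y|\mathcal F_t)\le\mathcal R(Y).$$

In case (iv) put $\varepsilon:=\mathbb 1_A-\mathbb 1_{A^c}$. The feasible $Z\lhd\mathcal F_t$ are the variables $1+z\varepsilon$ with $z$ in an interval, which is symmetric about $0$ by Step 1. For fixed $Y$, the function $f(z):=\mathbb E[Z\rho_Z(Y)]$ is concave. So there is a $c\in\mathbb R$ with $f(z)\le f(0)+cz$ on this interval, and

$$\mathbb E(YV_i)=\mathbb E\big((Y-c\varepsilon)V_i\big)\le\mathcal R(Y-c\varepsilon)=\sup_z\big(f(z)-cz\big)=\mathbb E\,\rho_1(Y).$$

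Apply this to $Y\mathbb 1_A$ with $V_1$ and to $Y\mathbb 1_{A^c}$ with $V_2$, and add. The result is $\mathbb E(YV)\le\mathbb E\,\rho_1(Y)\le\mathcal R(Y)$, as claimed.

*Step 3: Mixing and doubling.* For a law $\nu$ on $[0,\infty)$ with mean $1$, put $\nu_p:=p\nu+(1-p)\delta_1$. Given two such laws, let $V_1$ have the conditional law $\nu$ on $A$ and equal $1$ on $A^c$. Let $V_2$ equal $1$ on $A$ and have the conditional law $\nu'$ on $A^c$. Step 2 shows that

$$\nu_{1/2}\text{ and }\nu'_{1/2}\text{ feasible}\quad\Longrightarrow\quad\tfrac12(\nu+\nu')\text{ feasible}.$$

This has two consequences.

(a) If $\nu$ and $\nu'$ are feasible, so is $\frac12(\nu+\nu')$. Indeed, $\nu_{1/2}$ and $\nu'_{1/2}$ are feasible by Jensen's inequality and Step 1.

(b) If $\nu_p$ is feasible and $p\le1/2$, then $\nu_{2p}$ is feasible, because $(\nu_{2p})_{1/2}=\nu_p$.

*Step 4: The feasible set.* By Lemma 6, $\mathcal R(Y)$ is the supremum of $\mathbb E(YV)$ over the feasible $V$, so it suffices to identify these. If only the constant $1$ is feasible, then $\mathcal R=\mathbb E$. Otherwise put

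$$a:=\inf_W\operatorname{ess\,inf}W\qquad\text{and}\qquad b:=\sup_W\operatorname{ess\,sup}W,$$

where $W$ runs over the feasible variables. Then $0\le a<1<b\le\infty$.

Let $\nu$ have mean $1$ and support in a compact interval $[a',b']\subset(a,b)$. By (a) there is a feasible $W$ for which $P(W\le a')$ and $P(W\ge b')$ are both positive. Choose $p=2^{-n}$ below both probabilities, and let $V$ have the law $\nu_p$. Then

$$\begin{aligned}\mathbb E(V-c)_+&\le p\,(b'-c)_+\le\mathbb E(W-c)_+&&\text{for }c\ge1,\\ \mathbb E(c-V)_+&\le p\,(c-a')_+\le\mathbb E(c-W)_+&&\text{for }c\le1.\end{aligned}$$

Since $V$ and $W$ have the same mean, it follows that $V\preccurlyeq\sigma_W$. So $\nu_p$ is feasible by Step 1, and $n$ applications of (b) show that $\nu$ is feasible.

Now let $a\le V\le b$ and $\mathbb E(V)=1$. For a finite sigma algebra $\mathcal G$ and $0<\delta<1$, the variable $(1-\delta)\,\mathbb E(V|\mathcal G)+\delta$ has a law of the kind just treated. These variables approximate $V$ in $L^1$, so $V$ is feasible.

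The feasible set is therefore $\{V\colon a\le V\le b,\ \mathbb E(V)=1\}$. This is the set (3) with $\lambda=a$ and $1-\alpha=\frac{1-a}{b-a}$, where $\alpha=1$ if $b=\infty$. □

## 6 Time Consistent Decision Making

The decomposition is used in [11, Section 7.1] to rank losses under incomplete information. This application is valid for the corrected conditional functionals.

**Corollary 9** (Ranking)**.** *Let $Y,Y'\in L^\infty$, and suppose that $(Z,\sigma_t)$ attains the supremum in (9) for $Y$. Such a pair exists whenever $\mathcal S$ is a singleton. Then*

$$\mathcal R_{\sigma_t}(Y'|\mathcal F_t)\ge\mathcal R_{\sigma_t}(Y|\mathcal F_t)\ \text{a.s.}\quad\Longrightarrow\quad\mathcal R_{\mathcal S}(Y')\ge\mathcal R_{\mathcal S}(Y).$$

*Proof.* By (9),

$$\mathcal R_{\mathcal S}(Y')\ge\mathbb E\big[Z\,\mathcal R_{\sigma_t}(Y'|\mathcal F_t)\big]\ge\mathbb E\big[Z\,\mathcal R_{\sigma_t}(Y|\mathcal F_t)\big]=\mathcal R_{\mathcal S}(Y).\qquad\square$$

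*Remark* 10. The corresponding implication fails for the functionals (4). In Example 2 the variable $V_1$ is an optimal dual variable for $Y$, and $\mathbb E(V_1|\mathcal F_t)=1$. The loss $Y':=2Y-\frac78$ appears riskier at both nodes, since

$$\mathcal R_{\mathcal S;1}(Y'|\mathcal F_t)=\tfrac98>1=\mathcal R_{\mathcal S;1}(Y|\mathcal F_t).$$

However, $\mathcal R(Y')=\frac58<\frac34=\mathcal R(Y)$.

## 7 Summary

On an atomless space, the decomposition in the form stated by Pflug and Pichler holds for all sigma algebras precisely for the convex combinations of the expectation and one Average Value-at-Risk. A general version independent, coherent risk functional on $L^\infty$ is decomposed by passing a spectral density to each node together with the change of measure. With this correction, the decomposition and its nested form follow from one rearrangement inequality for the conditional quantile function. For spectral risk functionals the same argument gives the optimal update explicitly.

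## Appendix

### Two Examples of the Corrected Decomposition

**The counterexample revisited.** In Example 2, formula (11) gives $g(0)=\frac12$ and $g(1)=\frac32$. By (13), $Z=1$, and at both nodes $\sigma_t$ equals $\frac12$ on $(0,\frac12]$ and $\frac32$ on $(\frac12,1)$. The conditional functional is $\frac12\mathbb E+\frac12\mathsf{AV@R}_{1/2}$. Its value at both nodes is $\frac34=\mathcal R(Y)$.

**The example of Pflug and Pichler.** The appendix of [11] considers $\mathcal R=\frac35\mathsf{AV@R}_{0.7}+\frac25\mathsf{AV@R}_{0.4}$ on a tree with three intermediate nodes. The spectral density is $\sigma=2\cdot\mathbb 1_{(0.7,1)}+\frac23\cdot\mathbb 1_{(0.4,1)}$. Formulas (11) and (13) give the following values.

| Node | Probabilities | $Y$ | $g(Y)$ | $Z$ | $\mathcal R_{\sigma_t}(Y\mid\mathcal F_t)$ |
|---|---|---|---|---|---|
| up | 21%, 6%, 3% | $1,\ 7,\ 8$ | $\frac27,\ \frac83,\ \frac83$ | $1$ | $\frac{91}{15}$ |
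| mid | 28%, 12% | $0,\ 3$ | $0,\ \frac23$ | $\frac15$ | $3$ |
| down | 21%, 9% | $4,\ 9$ | $\frac{38}{21},\ \frac83$ | $\frac{31}{15}$ | $\frac{184}{31}$ |

The last column agrees with [11, Eq. (26)], and

$$\mathbb E\big[Z\cdot\mathcal R_{\sigma_t}(Y|\mathcal F_t)\big]=1.82+0.24+3.68=5.74=\mathcal R(Y).$$
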